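\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\BReg}{\mathrm{BReg}}
\newcommand{\Reg}{\mathrm{Reg}}
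\newcommand{\reset}{\mathsf{reset}}
\allowdisplaybreaks

\begin{document}
\title{\bf Posterior Sampling-based Learning of Almost Every Task\\ in an Arbitrary POMDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial guarantees for online learning in POMDPs usually come from restricting the transition or observation kernel, most often by a revealing condition. We show that neither kernel needs any restriction once the \emph{task}, meaning the initial distribution and the reward, is generic. Take any stationary POMDP, leave its kernels untouched, and add noise of size $\sigma$ to the initial weight and the mean reward of each state. With probability $1-\delta$, the resulting problem can be learned with regret $\poly(S,A,O,H,1/\sigma,1/\delta)\cdot\tO(\sqrt K)$ over $K$ episodes, against the best policy that uses the whole action-observation history. This holds even with a single observation symbol. The result rests on a posterior sampling algorithm that begins with a short sequence of duels between pairs of samples and needs only a sampler and a planner. We also show that a uniform initial distribution and well-separated rewards cannot replace genericity, and that posterior sampling without the duels can fail. The upper bounds extend to multi-agent POMDPs.
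\end{abstract}

\section{Introduction}

Online learning in a finite Markov decision process (MDP) requires no assumption on the dynamics. Whatever the transition kernel, the regret over $K$ episodes can be made of order $\sqrt K$ times a polynomial in the size of the model. Posterior sampling attains such a Bayesian bound simply by drawing a model from the posterior and acting optimally for it \citep{osband13}.

No such statement holds for partially observable MDPs (POMDPs). A hidden state can implement a combination lock that takes exponentially many episodes to open \citep{krishnamurthy16,jin20}. The literature has responded by restricting the kernels. In particular, \citet{tang23} analyzed posterior sampling for POMDPs (PS4POMDPs) with $S$ states, $A$ actions, $O$ observations and horizon $H$. Their regret bound is polynomial when $O\ge S$ and the observation matrix is well conditioned. For general kernels it contains the factor $(OA)^{H/2}$, and they showed that some exponential factor is necessary. Since sensors often have far fewer readings than the system has states, one would like to know how much of the general case is really intractable.

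In this paper, we show that very little of it is. We split a stationary POMDP into its \emph{dynamics} (the two kernels) and its \emph{task} (the initial distribution and the mean reward). The dynamics may be chosen by an adversary and are never perturbed. We prove that, for every choice of dynamics, all but a small fraction of the tasks near any given task can be learned with polynomial regret. The only randomness in the instance consists of $2S$ numbers, drawn once. As in the classical formulation of POMDPs, the reward may depend on the hidden state, and policies act on observations. The learner sees one noisy reward bit per step.

Our \textit{main contributions} are as follows. (i) We define a condition number $\kappa$ for POMDPs and prove that, for arbitrary dynamics, it is polynomially bounded for all but a small fraction of tasks (Theorem \ref{thm:cond}). Unlike the revealing constants, it can be small when states are indistinguishable. (ii) We give a posterior sampling algorithm whose Bayesian regret is $\poly(S,A,O,H,\kappa)\cdot\tO(\sqrt K)$ (Theorem \ref{thm:regret}). It calls the same two subroutines as PS4POMDPs. Together, (i) and (ii) give a prior-free guarantee for almost every task (Theorem \ref{thm:main}). (iii) We prove lower bounds showing that coverage and separation cannot replace genericity, and that PS4POMDPs needs a modification (Proposition \ref{prop:lower}). (iv) We extend the upper bounds to multi-agent POMDPs in Appendix \ref{app:multi}.

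\section{Related Literature on POMDPs}

Polynomial sample complexity is known for undercomplete revealing POMDPs \citep{jin20}, multi-step revealing POMDPs \citep{liu22}, decodable POMDPs \citep{efroni22}, and well-conditioned predictive state representations \citep{chen23a,liu23}. \citet{golowich22} gave a quasipolynomial-time algorithm under a one-step observability condition. The multi-step bounds grow with the size of a list of test action sequences that is given in advance, which is $A^{m-1}$ for $m$-step revealing models. \citet{chen23b} showed that this factor is needed, and that a polynomial regret bound for that class cannot be better than $K^{2/3}$. Recent work on overcomplete models includes \citet{shaw26}, whose guarantees are asymptotic, and \citet{zhang26}, who assume multi-step revealing and ergodicity. Other works avoid revealing conditions by showing the learner the states after each episode \citep{lee23}, or several observations of each state \citep{guo24}. We assume no rank or mixing condition, no list of tests, and no feedback beyond observations and rewards.

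Our result is a smoothed analysis in the sense of \citet{spielman04}. \citet{sharan17} and \citet{bhaskara19} learn overcomplete hidden Markov models with random or perturbed observation matrices. Those models have no actions, and their transitions are assumed sparse and well conditioned. Closest in spirit is the work on deterministic automata with a worst-case graph and random state labels \citep{freund97,angluin09}. There an input word leads to one of $S$ states. In a POMDP it leads to one of exponentially many beliefs, which can differ at arbitrarily small scales.

Several of our tools have precedents. Exploring where two candidate models disagree goes back to query by committee \citep{seung92} and appears in the reward-free algorithm of \citet{liu23}. \citet{jun19} obtained $\sqrt K$ regret for low-rank bandits by first estimating a subspace whose error enters quadratically, under a lower bound on the singular values. Lemma \ref{lem:tangent} uses the telescoping form of the tangent space of tensor trains \citep{lubich15}. The identity in Lemma \ref{lem:square} is a Richardson step of the kind applied to matrix products by \citet{ahmadinejad20}. Our likelihood estimate follows \citet{tang23}, and Lemma \ref{lem:index} is a misspecified, eluder-type \citep{russo13} version of their index change lemma.

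\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, and $\mathbf e_s$ for a standard basis vector. In a normed space, $\dist(f,\cL)$ is the distance from $f$ to the subspace $\cL$, and functionals carry the dual norm. The notation $\tO$ hides absolute constants and powers of $\log(2SAOHK)$, and $\poly$ denotes a polynomial of absolute degree. We use two classical facts about a normed space of dimension $d$ \citep{wojtaszczyk91}. It has a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$ (John). It has a basis of unit vectors whose coordinate functionals have norm one (Auerbach).

\textbf{The Environment Model.}
The sets of states, actions and observations have sizes $S,A,O$. A POMDP is a tuple $\theta=(T,Z,b,R)$, with dynamics $(T,Z)$ and task $(b,R)$. An episode starts from $s_1\sim b$. At step $h\in[H]$, the agent sees $o_h\sim Z(\cdot|s_h)$ and takes an action $a_h$. A reward $r_h\in\{0,1\}$ with mean $R(s_h,o_h,a_h)$ and the next state $s_{h+1}\sim T(\cdot|s_h,a_h)$ are then drawn independently. A policy $\pi$ chooses $a_h$ as a function of $(o_{1:h},a_{1:h-1})$. Thus rewards are data for learning but are not inputs to the policy \citep{kaelbling98}. We write $\Pr^\pi_\theta$ for the law of $(o_h,a_h,r_h)_{h=1}^H$.

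A \emph{word} of length $h$ is a sequence $x=(y_1,\dots,y_h)$ of pairs $y_j=(o_j,a_j)$. Let $\pi(x)\in\{0,1\}$ indicate that the actions in $x$ agree with $\pi$. Define the $S\times S$ matrices
\[
B(o,a)_{s',s}=T(s'|s,a)Z(o|s),\qquad G_h(x)=B(y_h)\cdots B(y_1),\qquad G_0=\mathbf I,
\]
and, for a word $x$ of length $h-1$,
\begin{equation}\label{eq:W}
W_h^\theta(x,(o,a))=\sum_s R(s,o,a)Z(o|s)\,\mathbf e_s^TG_{h-1}(x)\,b .
\end{equation}
Then $\pi(x)W^\theta_h(x)=\Pr^\pi_\theta(y_{1:h}=x,\ r_h=1)$. The value of a policy is $V^\pi_\theta=\sum_{h=1}^H\sum_x\pi(x)W_h^\theta(x)$, and $V^*_\theta=\max_\pi V^\pi_\theta$.

Let $\cF_h$ be the space of real functions on words of length $h$, with $\cF_0=\mathbb R$ and norm
\[
\|f\|=\max_\pi\sum_x\pi(x)|f(x)| .
\]
The function $W_h^\theta$ and the entries of $G_h$ have norm at most one. We compare two POMDPs through
\[
d_h(\theta,\theta')=\max_{j\le h}\|W_j^\theta-W_j^{\theta'}\|,\qquad d_0=0 .
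\]

\textbf{Learning Agent's Prior Knowledge and Interaction.}
The agent knows $S,A,O,H$. The true POMDP $\theta^*$ has prior $\nu^1$. Before episode $k$, the agent holds the data $\cD_k$, consisting of all earlier observations, actions, rewards and internal random choices. We write $\nu^k$ for the posterior. A learning algorithm $\phi$ chooses the policy $\pi^k$ from $\cD_k$, possibly at random.\footnote{Ties between policies are broken in a fixed order. The distances and best constants defined below are semialgebraic in the model parameters, and hence Borel.}

\textbf{Objectives.}
The regret and the Bayesian regret are
\[
\Reg_\theta(\phi,K)=\E_\theta^\phi\sum_{k=1}^K\big(V^*_\theta-V_\theta^{\pi^k}\big),\qquad \BReg(\phi,K)=\int\Reg_\theta(\phi,K)\,\mathrm d\nu^1(\theta).
\]

\textbf{Proposed Algorithm.}
Algorithm \ref{alg} begins with $H$ rounds of $N$ \emph{duels}. In a duel, the agent draws two models and plays the policy on which they disagree most. It then runs PS4POMDPs. It stops as soon as $K$ episodes have been played.

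\begin{algorithm}[!ht]
\caption{Duel-PS}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} prior $\nu^1$; number of episodes $K$; round length $N$
\FOR{$h=1$ to $H$ and $k=(h-1)N+1$ to $hN$}
\STATE Draw $\tilde\theta^k,\hat\theta^k\sim\nu^k$ independently
\STATE Play $\pi^k\in\arg\max_\pi\sum_x\pi(x)\,|W_h^{\tilde\theta^k}(x)-W_h^{\hat\theta^k}(x)|$ and update the posterior
\ENDFOR
\FOR{$k=HN+1$ to $K$}
\STATE Draw $\tilde\theta^k\sim\nu^k$, play $\pi^k\in\arg\max_\pi V^\pi_{\tilde\theta^k}$ and update the posterior
\ENDFOR
\end{algorithmic}
\end{algorithm}

A duel is an ordinary planning problem with $2S$ states. A hidden fair coin selects one of the two models, and the action at step $h$ includes a sign $\chi$. The only reward comes at that step, and its mean is $\chi\tilde R$ in the first model and $-\chi\hat R$ in the second.

\textbf{Assumption on the Task.}
We make no assumption on the dynamics.

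\begin{assumption}[$\sigma$-smooth task]\label{ass}
We have $b=w/\|w\|_1$ for a random $w\in[0,1]^S$. For some fixed action $a_\circ$, put $\bar R(s)=\sum_oZ(o|s)R(s,o,a_\circ)$. Each of the $2S$ numbers $w(s),\bar R(s)$ has a density bounded by $1/\sigma$, conditionally on $(T,Z)$ and the other $2S-1$ numbers.
\end{assumption}

The main example is the \emph{$\sigma$-perturbation} of an arbitrary, possibly random, POMDP $(T,Z,b^0,R^0)$:
\begin{equation}\label{eq:perturb}
w(s)=(1-\sigma)b^0(s)+\sigma U_s,\qquad R(s,o,a)=(1-\sigma)R^0(s,o,a)+\sigma U'_s,
\end{equation}
where the $U_s,U'_s$ are independent and uniform on $[0,1]$. This moves the initial distribution by at most $S\sigma$ in total variation. It changes the value of any policy by at most $H(S+1)\sigma$.

\textbf{The Condition Number.}
Concatenation of words identifies $\cF_h$ with $\cF_m\otimes\cF_{h-m}$. Fix a reference POMDP $\theta'$, and let $\cG_h\sub$ be replaced throughout by the following definition: $\cG_h$ is the subspace of $\cF_h$ spanned by the $S^2$ entries of the matrix function $G_h$ of $\theta'$. Put
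\[
\cL_h^k(\theta')=\sum_{j\le k}\ \ \sum_{h_0+\dots+h_j=h-j}\cG_{h_0}\otimes\cF_1\otimes\cG_{h_1}\otimes\cdots\otimes\cF_1\otimes\cG_{h_j},
\]
where $h_i\ge0$. This space is spanned by functions that follow $\theta'$ except at $k$ or fewer \emph{free} steps. Freeing one more step enlarges a summand, so the summands with $j=\min\{k,h\}$ suffice. Hence $\dim\cL_h^k\le D_k:=S^2(HS^2OA)^k$ for $h\le H$. We set
\[
\cL_h(\theta')=\cL^7_{h-1}(\theta')\otimes\cF_1,\qquad \dim\cL_h(\theta')\le D:=H^7S^{16}(OA)^8 .
\]
The \emph{condition number} $\kappa(\theta)\in[1,\infty]$ is the least constant such that
\begin{equation}\label{eq:kappa}
\dist\big(W_h^\theta,\cL_h(\theta')\big)\le\kappa(\theta)\,d_{h-1}(\theta,\theta')^2\qquad\text{for all }h\in[H]\text{ and all POMDPs }\theta'.
\end{equation}
In words, any model that predicts the first $h-1$ steps to accuracy $\eta$ supplies a linear model of polynomial dimension for step $h$, with error $\kappa\eta^2$. The algorithm never computes $\kappa$ or these spaces.

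\section{Main Results}\label{sec:main}

Our first theorem is the guarantee for almost every task. It involves no prior on the dynamics.

\begin{theorem}\label{thm:main}
For all $S,A,O,H,K$ and $\sigma,\delta\in(0,1]$, there is a learning algorithm $\phi$ with the following property. For every dynamics $(T,Z)$ and every random task satisfying Assumption \ref{ass}, with probability at least $1-\delta$ over the task,
\[
\Reg_\theta(\phi,K)\le\poly(S,A,O,H,1/\sigma,1/\delta)\cdot\tO(\sqrt K).
\]
The exceptional set of tasks does not depend on $K$.
\end{theorem}

In particular, after $\poly(S,A,O,H,1/\sigma,1/\delta)/\epsilon^2$ episodes, up to logarithmic factors, a policy drawn uniformly from those played is $\epsilon$-optimal in expectation. Appendix \ref{app:main} deduces the theorem, by a minimax argument, from the next two results.

\begin{theorem}\label{thm:cond}
There is a number $\kappa_\star=\mathcal O(H^{17}S^{67}(OA)^4\sigma^{-4})$ such that, under Assumption \ref{ass},
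\[
\Pr\big(\kappa(\theta^*)>\kappa_\star\lambda^2\big)\le\frac{1+\log\lambda}{\lambda}\qquad\text{for all }\lambda\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:regret}
There is a number $\beta=\tO(S^2A+SOA)$ such that, for every prior, every $N\ge1$ and every $\bar\kappa\ge1$, the Bayesian regret of Duel-PS is at most
\[
H^2N+\tO\Big(H\sqrt{D\beta K}+H^3D^{5/2}\beta\,\bar\kappa^2\,\frac KN+H\sqrt D\,K\,\Pr\big(\kappa(\theta^*)>\bar\kappa\big)\Big).
\]
In particular, if $\kappa(\theta^*)\le\bar\kappa$ almost surely and $N=\lceil\sqrt K\rceil$, it is $\tO(H^3D^{5/2}\beta\bar\kappa^2\sqrt K)$.
\end{theorem}

These are proved in Appendices \ref{app:cond} and \ref{app:regret}. We have not tried to optimize the exponents.

\begin{corollary}\label{cor}
Let the prior satisfy Assumption \ref{ass}, with an arbitrary marginal on the dynamics.
\begin{enumerate}
\item[(a)] There is an event of prior probability at least $1-\delta$ such that, for the prior conditioned on this event, Duel-PS with $N=\lceil\sqrt K\rceil$ has Bayesian regret $\poly(S,A,O,H,1/\sigma,1/\delta)\cdot\tO(\sqrt K)$.
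\item[(b)] For the prior itself, Duel-PS with $N=\lceil K^{5/6}\rceil$ has Bayesian regret $\poly(S,A,O,H,1/\sigma)\cdot\tO(K^{5/6})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine the two theorems with $\bar\kappa=\kappa_\star\lambda^2$. For (a), take $\lambda=4/\delta^2$, use $1+\log\lambda\le2\sqrt\lambda$, and condition on $\kappa(\theta^*)\le\bar\kappa$. For (b), take $\lambda=K^{1/6}$.
\end{proof}

\begin{remark}
The perturbation does not work by making the POMDP revealing, even if rewards are counted as observations. Suppose that three states share their transition law, observation law and base reward. After \eqref{eq:perturb}, the law of the future from such a state is affine in $U'_s$. The three laws are therefore linearly dependent, for tests of every length.
\end{remark}

A perturbed task starts in every state with positive probability and gives different rewards to different states. The next result shows that these two properties are not what makes it learnable.

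\begin{proposition}\label{prop:lower}
Let $n\ge1$, $S=3n+5$, $A=3$, $O=1$ and $H=4(n+2)$.
\begin{enumerate}
\item[(a)] There is a prior with uniform initial distribution, in which the mean rewards of any two states differ by at least $1/(4S)$, such that the following holds for every $\sigma\in[0,1]$. Under its $\sigma$-perturbation, every algorithm has $\BReg(\phi,K)\ge HK/16$ for $K\le\frac1{16}\min\{2^n,1/(H\sigma)\}$.
\item[(b)] There is a prior satisfying Assumption \ref{ass} with $\sigma=1/(8S)$ under which PS4POMDPs has Bayesian regret at least $HK/16$ for $K\le2^{n-1}$.
\end{enumerate}
\end{proposition}

Part (a) includes the unperturbed case $\sigma=0$, and it shows that a polynomial dependence on $1/\sigma$ is necessary. Appendix \ref{app:lower} contains the proof.

\section{Proof Outline}

We now describe the arguments and state the lemmas on which they rest. The appendices prove all of them.

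\subsection{Regret Lower Bound}

We adapt the locks of \citet{krishnamurthy16} and \citet{jin20}. Each stage of the lock has three states $j\in\{-1,0,1\}$, and progress is stored in $|j|$. The reward is affine in $j$, and the sign of $j$ is redrawn at each step. The rewards thus separate any two states and still say nothing about progress.

\subsection{Regret Upper Bound}

The learner sees the scalar function $\bar R^TG_hb$. To extend it by a step, one needs information about the whole matrix $G_h$, whose entries may not be identifiable. We show instead that they lie close to a \emph{known subspace}. The starting point is that the entries of $G_h$ are the second derivatives of $\bar R^TG_hw$ with respect to the task.

Cutting words after $m$ letters turns $f\in\cF_h$ into a matrix. We say that $f$ has \emph{rank at most $S$} if this holds at every cut, as it does for every function $v^TG_hu$. For functionals $\alpha\in\cF_m^*$ and $\gamma\in\cF_{h-m}^*$, we write $f(\alpha,\cdot)$, $f(\cdot,\gamma)$ and $f(\alpha,\gamma)$ for the contractions. Let $c(f,g)$ be the least $c$ such that, for all $0<m<h$ and all $\alpha,\gamma$,
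\begin{equation}\label{eq:c}
|g(\alpha,\gamma)|\le c\,\big(\|f(\alpha,\cdot)\|\,\|\gamma\|+\|\alpha\|\,\|f(\cdot,\gamma)\|\big).
\end{equation}
At a generic point of a line of matrices, the direction of the line vanishes on the product of the left and right kernels. The first lemma makes this quantitative without any lower bound on singular values.

\begin{lemma}\label{lem:pencil}
Let $h\le H$, let $f_0,g\in\cF_h$ have rank at most $S$, and let the real random variable $t$ have density at most $1/\sigma$. Then $\Pr\big(c(f_0+tg,g)>\lambda\big)\le800HS^{6.5}/(\sigma\lambda)$ for all $\lambda>0$.
\end{lemma}

The second lemma combines the cuts. If $f$ is close to a known space, then $g$ is close to a somewhat larger known space.

\begin{lemma}\label{lem:tangent}
Let $h\le H$ and $f,g\in\cF_h$, where $g$ has rank at most $S$ and $c(f,g)<\infty$. For all $\theta'$ and $k\ge0$,
\[
\dist\big(g,\cL_h^{2k+1}(\theta')\big)\le8HSD_k^2\,c(f,g)\,\dist\big(f,\cL_h^k(\theta')\big).
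\]
\end{lemma}

We apply these lemmas once for the initial distribution and once for the reward. This places the entries of $G_h$ near $\cL_h^3(\theta')$, at the cost of a polynomial factor in accuracy. Learning in a misspecified linear model loses another such factor \citep{lattimore20}. Paid at each of $H$ steps, these losses would give an exponential bound again. The third lemma squares the error, which absorbs both losses once the error is polynomially small.

\begin{lemma}\label{lem:square}
Let $1\le h\le H$. Suppose that, for each $m<h$, every entry of the matrix $G_m$ of $\theta$ is within $\epsilon$ of $\cL_m^3(\theta')$. Then every entry of its matrix $G_h$ is within $2HS^2\epsilon^2$ of $\cL_h^7(\theta')$.
\end{lemma}

These three lemmas give Theorem \ref{thm:cond}. Both phases of the algorithm are then analyzed with one counting bound. Put $\Lambda=4\sqrt{D\log(1+K)}$.

\begin{lemma}[Index change with misspecification]\label{lem:index}
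Let $\cL$ be a subspace of dimension at most $D$ of a normed space, and let $m\le K$, $\beta\ge8$, $\eta>0$. Suppose that vectors $f_k$ with $\|f_k\|\le2$ and functionals $\alpha_k$ with $\|\alpha_k\|\le1$ satisfy, for all $k\in[m]$,
\[
\alpha_k(f_k)>\eta,\qquad \dist(f_k,\cL)\le\eta/\Lambda,\qquad \sum_{j\le k}\alpha_j(f_k)^2\le\beta .
\]
Then $m\le2\Lambda^2\beta/\eta^2$.
\end{lemma}

By \eqref{eq:kappa} and this lemma, each round of duels extends accuracy $\eta$ by one step without degrading it, for $\eta$ of order $N^{-1/2}$. The remaining problem is linear up to an error of order $\eta^2\approx1/N$. The regret is therefore of order $N+\sqrt K+K/N$.

\section{Conclusions}

We have shown that no dynamics of a stationary POMDP is hard to learn for more than a small fraction of tasks. On the other tasks, a posterior sampler and a planner are enough to obtain polynomial $\sqrt K$ regret.

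The result is statistical. We make no claim about the running time of the two subroutines, and the exponents are far too large to guide practice. Several questions remain open. We do not know whether it suffices to perturb only the reward or only the initial distribution, or whether one can compete with policies that also react to rewards within an episode. The exponent $5/6$ in Corollary \ref{cor}(b) comes from rare ill-conditioned tasks and may be improvable. Finally, the prior in Proposition \ref{prop:lower}(b) randomizes the rewards of only one action, so it leaves open how PS4POMDPs behaves under \eqref{eq:perturb}.

\newpage
\appendix

\section{Index Change Result: Proof of Lemma \ref{lem:index}}

Let $u_k\in\cL$ be a nearest point to $f_k$. Then $\|u_k\|\le4$, and $\alpha_k(u_k)\ge\eta/2$ because $\Lambda\ge2$. Give $\cL$ the Euclidean norm of John's theorem, and let $d=\dim\cL$. Then $|u_k|\le4$, and the restriction of $\alpha_k$ to $\cL$ is represented by a vector $z_k$ with $|z_k|^2\le d$.

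Put $\mathbf V_k=\mathbf I+\sum_{j\le k}z_jz_j^T$. We have
\[
z_k^T\mathbf V_k^{-1}z_k=1-\frac{\det\mathbf V_{k-1}}{\det\mathbf V_k}\le\log\frac{\det\mathbf V_k}{\det\mathbf V_{k-1}} .
\]
Since $\operatorname{tr}\mathbf V_m\le d(1+K)$, these terms sum to at most $D\log(1+K)=\Lambda^2/16$. Also,
\[
u_k^T\mathbf V_ku_k\le16+2\beta+2m\eta^2/\Lambda^2\le4\beta+2m\eta^2/\Lambda^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{m\eta^2}4\le\sum_{k=1}^m(z_k^T\mathbf V_k^{-1}z_k)(u_k^T\mathbf V_ku_k)\le\frac{\Lambda^2\beta}4+\frac{m\eta^2}8 .
\]
Rearranging gives the lemma. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Since $O=1$, a policy is a sequence of actions. The actions are $0$, $1$ and $\reset$. The states are $\mathsf{win}$, $\mathsf{lose}$, and the pairs $(i,j)$ with $i\in[n+1]$ and $j\in\{-1,0,1\}$. The initial distribution is uniform. The mean rewards depend only on the state:
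\[
R(\mathsf{win})=1,\qquad R(\mathsf{lose})=0,\qquad R(i,j)=\frac{3i+j}{4S}<\frac14 .
\]
A secret $z\in\{0,1\}^n$ is drawn uniformly. The action $\reset$ leads from every state to $(1,0)$. The other two actions work as follows.
\begin{itemize}
\item From $(i,j)$ with $i\le n$, action $z_i$ leads to $(i+1,\pm j)$ with a fair sign. Action $1-z_i$ leads to $(i+1,j')$ with $j'$ uniform.
\item From $(n+1,j)$, both lead to $\mathsf{win}$ if $j=0$ and to $\mathsf{lose}$ otherwise.
\item Both leave $\mathsf{win}$ and $\mathsf{lose}$ fixed.
\end{itemize}
A \emph{run} is a $\reset$ followed by $n+1$ other actions. It is \emph{correct} if the first $n$ of these are $z$. An episode contains at most four runs. A sequence that starts with a correct run and never resets again is \emph{canonical}. Its value is at least $H-n-2=3H/4$.

\textbf{Claim:} For a sequence with no correct run, the law of the rewards does not depend on $z$, and each step has expected reward at most $1/2$.

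Call $i$ the stage of $(i,j)$, and give $\mathsf{win}$ and $\mathsf{lose}$ the stage $n+2$. The path of stages does not depend on $z$. Condition on this path, on all values $|j|$, and on the outcomes at stage $n+2$. The signs of the nonzero $j$ are then independent and fair. Hence the rewards are independent, with mean $3i/(4S)$ at stage $i\le n+1$, whatever the values $|j|$.

It remains to find the law of the outcomes. The coordinate $j$ is uniform at the start and after a wrong action, and it stays uniform until the next $\reset$. So each passage from stage $n+1$ to stage $n+2$ ends in $\mathsf{win}$ with probability $1/3$, independently of the others. An episode that starts at stage $n+2$ starts in $\mathsf{win}$ with probability $1/2$. This proves the claim.

\textbf{Part (a).} By the claim, an algorithm's actions up to its first correct run can be generated without reference to $z$. Without perturbation, it therefore plays a correct run within $K$ episodes with probability at most $4K2^{-n}\le1/4$. The perturbation changes the law of an episode by at most $(S+H)\sigma\le2H\sigma$ in total variation. This raises the probability by at most $2H\sigma K\le1/8$. It also changes each value by at most $H^2\sigma\le H/16$. An episode with no correct run thus has regret at least $3H/4-H/2-H/8=H/8$. The total is at least $\frac58\cdot\frac{HK}8\ge HK/16$.

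\textbf{Part (b).} Let $\sigma=1/(8S)$. Perturb the initial distribution as in \eqref{eq:perturb}, and replace the mean reward of $\reset$ in state $s$ by $\sigma U'_s$. Assumption \ref{ass} holds with $a_\circ=\reset$. The initial distribution moves by at most $1/8$. So, until a correct run is complete, each step earns at most $5/8$ in expectation.

We check that every optimal sequence is canonical. Let $Q=\sum_{i=1}^{n+1}R(i,0)$. A canonical sequence earns at least $Q+H-n-2$. A sequence with no correct run earns at most $5H/8$. Any other noncanonical sequence earns at most $Q+\sigma$ on its first correct run. Among its remaining steps, at least one precedes that run or is a $\reset$, and that step earns at most $5/8$. Its value is at most $Q+H-n-2-3/8+\sigma$.

Thus PS4POMDPs always plays a sequence that is canonical for the sampled secret. The first reward carries no information about $z$, and the later rewards are unaffected by our changes. As in (a), the probability of a correct run within $K$ episodes is at most $K2^{-n}\le1/2$. Every episode without one has regret at least $H/8$. \qed

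\section{Proof of the Condition Number Bound}\label{app:cond}

We begin with two facts about the norm and one about the spaces $\cL^k_h=\cL^k_h(\theta')$.

\textbf{Quick Fact 1:} $\|f\otimes g\|\le\|f\|\,\|g\|$ and $|F(\alpha,\gamma)|\le\|\alpha\|\,\|\gamma\|\,\|F\|$.

The first inequality holds because the continuation of a policy after a fixed prefix is a policy. For the second, the dual unit ball is the convex hull of the \emph{tests} $f\mapsto\sum_x\pi(x)\chi(x)f(x)$, where $\chi(x)=\pm1$. The tensor product of two tests is a test, because one policy followed by another is a policy.

\textbf{Quick Fact 2:} Every $d$-dimensional subspace of $\cF_m$ is the range of a projection $P$ such that, for all $F\in\cF_m\otimes\cF_l$,
\[
\|(P\otimes\mathbf I)F\|\le d\max_{\|\alpha\|,\|\gamma\|\le1}|F(\alpha,\gamma)|\le d\,\|F\| .
\]
Take an Auerbach basis $(u_i)$, extend its coordinate functionals $\alpha_i$ to $\cF_m$ with norm one, and let $Pf=\sum_i\alpha_i(f)u_i$. Then $(P\otimes\mathbf I)F=\sum_iu_i\otimes F(\alpha_i,\cdot)$, and Quick Fact 1 applies. In particular, if $F$ has rank at most $S$ at this cut, projecting onto its column space gives
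\begin{equation}\label{eq:rank}
\|F\|\le S\max_{\|\alpha\|,\|\gamma\|\le1}|F(\alpha,\gamma)| .
\end{equation}

\textbf{Quick Fact 3:} For $1\le m\le h$,
\[
\cL_h^k\subset\cL_m^k\otimes\cL_{h-m}^k,\qquad \cL_m^k\subset\cL_{m-1}^k\otimes\cF_1,\qquad \cL_{m-1}^k\otimes\cF_1\otimes\cL_{h-m}^k\subset\cL_h^{2k+1}.
\]
The first two inclusions follow from $\cG_{i+j}\subset\cG_i\otimes\cG_j$, which is the formula for a matrix product. The third is immediate from the definition.

\subsection{Proof of Lemma \ref{lem:pencil}}

By a union bound, it suffices to treat one cut and obtain the bound $800S^{6.5}/(\sigma\lambda)$. Let $n=2S$. At this cut, $f_0$ and $g$ lie in $X\otimes Y$ for subspaces $X,Y$ of dimension at most $n$. By John's theorem, after rescaling, these have Euclidean norms with $\|\cdot\|\le|\cdot|\le\sqrt n\,\|\cdot\|$.

In orthonormal bases, padded with zeros, $f_0+tg$ is an $n\times n$ matrix $M(t)=M_0+tM_1$. The functionals $\alpha,\gamma$ restrict to vectors $v,u$ with $|v|\le\|\alpha\|$ and $|u|\le\|\gamma\|$. Hence \eqref{eq:c} holds with $c=\sqrt n\,c'$ whenever
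\begin{equation}\label{eq:euclid}
|v^TM_1u|\le c'\big(|M(t)^Tv|\,|u|+|v|\,|M(t)u|\big)\qquad\text{for all }u,v .
\end{equation}

\textbf{Step 1: The minors vary slowly.}
For $k\in[n]$, let $C_k(t)$ be the matrix of all $k\times k$ minors of $M(t)$. It is a polynomial of degree at most $k$ in $t$, so its values span a space of dimension at most $k+1$. Choose an Auerbach basis of that space for the operator norm. The coordinates $p_{k,i}(t)$ of $C_k(t)$ are polynomials of degree at most $k$.

Let $\mathcal R\subset\mathbb C$ be the set of roots of all nonzero $p_{k,i}$. It has at most $\sum_{k\le n}k(k+1)\le2n^3$ points. If $t$ is at distance at least $\rho$ from $\mathcal R$, then $|p_{k,i}'(t)|\le(k/\rho)|p_{k,i}(t)|$. Therefore
\begin{equation}\label{eq:logder}
\|C_k'(t)\|_{\mathrm{op}}\le\sum_i|p'_{k,i}(t)|\le L\,\|C_k(t)\|_{\mathrm{op}},\qquad L:=2n^2/\rho .
\end{equation}

\textbf{Step 2: From minors to entries.}
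Fix such a $t$. Orthogonal changes of basis act orthogonally on matrices of minors, so they preserve \eqref{eq:logder}. We may thus assume that $M(t)$ is diagonal, with entries $\mu_1\ge\dots\ge\mu_n\ge0$ and rank $q$. Then $\|C_k(t)\|_{\mathrm{op}}=\mu_1\cdots\mu_k$. Write $m_{ij}$ for the entries of $M_1$ in these bases, and put $\tau_k=\sum_{l\le k}m_{ll}/\mu_l$ for $0\le k\le q$.

Let $k\le q+1$ and $i,j\ge k$. The minor with rows $\{1,\dots,k-1,i\}$ and columns $\{1,\dots,k-1,j\}$ has derivative $\mu_1\cdots\mu_{k-1}(m_{ij}+\mathbf 1_{\{i=j\}}\mu_i\tau_{k-1})$ at $t$. By \eqref{eq:logder},
\[
|m_{ij}+\mathbf 1_{\{i=j\}}\mu_i\tau_{k-1}|\le L\mu_k .
\]
Taking $i=j=k\le q$ gives $|\tau_k|\le L$. For arbitrary $i,j$, take $k=\min\{i,j,q+1\}$, so that $\mu_k=\max\{\mu_i,\mu_j\}$. We obtain $|m_{ij}|\le L(\mu_i+\mu_j)$. Consequently,
\[
|v^TM_1u|\le L\big(\|M(t)^Tv\|_1\|u\|_1+\|v\|_1\|M(t)u\|_1\big),
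\]
which gives \eqref{eq:euclid} with $c'=nL$.

\textbf{Step 3: The probability bound.}
We have proved \eqref{eq:c} with $c=2n^{3.5}/\rho$. Take $\rho=2n^{3.5}/\lambda$. The probability that $t$ is within $\rho$ of $\mathcal R$ is at most
\[
\frac{2n^3\cdot2\rho}{\sigma}=\frac{8n^{6.5}}{\sigma\lambda}\le\frac{800S^{6.5}}{\sigma\lambda}. \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:tangent}}

The case $h=0$ is trivial. Let $f'\in\cL_h^k$ be a nearest point to $f$, and put $\eta=\|f-f'\|$. Let $P_m$ be the projection of Quick Fact 2 onto $\cL^k_m$. Note that $P_0$ is the identity on $\mathbb R$. For $1\le m<h$, define the operator
\[
\Delta_m=P_{m-1}\otimes\mathbf I-P_m\qquad\text{on }\cF_m .
\]
Its norm is at most $2D_k$. Since $\cL^k_m\subset\cL^k_{m-1}\otimes\cF_1$, it vanishes on $\cL_m^k$ and takes values in $\cL^k_{m-1}\otimes\cF_1$. By telescoping,
\[
g=(P_{h-1}\otimes\mathbf I)g+\sum_{m=1}^{h-1}(\Delta_m\otimes P_{h-m})g+\sum_{m=1}^{h-1}g_m,\qquad g_m:=\big(\Delta_m\otimes(\mathbf I-P_{h-m})\big)g .
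\]
By Quick Fact 3, all terms other than the $g_m$ lie in $\cL_h^{2k+1}$.

To bound $g_m$, take functionals $\alpha,\gamma$ of norm at most one. Put $\alpha'=\alpha\circ\Delta_m$ and $\gamma'=\gamma\circ(\mathbf I-P_{h-m})$. Both have norm at most $2D_k$, and they vanish on $\cL^k_m$ and $\cL^k_{h-m}$, respectively. Since $f'\in\cL^k_m\otimes\cL^k_{h-m}$, we have $f'(\alpha',\cdot)=0$ and $f'(\cdot,\gamma')=0$. By Quick Fact 1, $\|f(\alpha',\cdot)\|$ and $\|f(\cdot,\gamma')\|$ are at most $2D_k\eta$. Now \eqref{eq:c} gives
\[
|g_m(\alpha,\gamma)|=|g(\alpha',\gamma')|\le8D_k^2\,c(f,g)\,\eta .
\]
At the cut $m$, the function $g_m$ has rank at most $S$. So $\|g_m\|\le8SD_k^2c(f,g)\eta$ by \eqref{eq:rank}. Summing over $m$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:square}}

For $m<h$, write $G_m=\tilde G_m+E_m$, where the entries of $\tilde G_m$ lie in $\cL_m^3$ and those of $E_m$ have norm at most $\epsilon$. Take $E_0=0$. For matrix-valued functions of words, let $(U*V)(x,x')=U(x')V(x)$. Stationarity gives $G_i*G_j=G_{i+j}$. Substituting $\tilde G=G-E$, we find
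\begin{align*}
\tilde G_{h-1-m}*G_1*\tilde G_m-E_{h-1-m}*G_1*E_m&=G_h-E_{h-1-m}*G_{m+1}-G_{h-m}*E_m,\\
\tilde G_{h-m}*\tilde G_m-E_{h-m}*E_m&=G_h-E_{h-m}*G_m-G_{h-m}*E_m .
\end{align*}
Sum the first line over $0\le m<h$ and subtract the sum of the second over $1\le m<h$. Since $E_0=0$, the terms linear in $E$ cancel. This leaves
\begin{align*}
G_h={}&\sum_{m=0}^{h-1}\tilde G_{h-1-m}*G_1*\tilde G_m-\sum_{m=1}^{h-1}\tilde G_{h-m}*\tilde G_m\\
&-\sum_{m=0}^{h-1}E_{h-1-m}*G_1*E_m+\sum_{m=1}^{h-1}E_{h-m}*E_m .
\end{align*}
The entries of the first two sums lie in $\cL_h^7$, by Quick Fact 3. The other two sums have at most $2H$ terms in all. By Quick Fact 1, each entry of each such term has norm at most $S^2\epsilon^2$. \qed

\subsection{Proof of Theorem \ref{thm:cond}}

Let $G_m$, $\bar R$ and $w$ belong to $\theta^*$. Define
\[
c_1=\max_{m<H,\ s}c\big(\bar R^TG_mw,\ \bar R^TG_m\mathbf e_s\big),\qquad
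c_2=\max_{m<H,\ s,s'}c\big(\bar R^TG_m\mathbf e_s,\ \mathbf e_{s'}^TG_m\mathbf e_s\big).
\]
Each pair in $c_1$ has the form $(f_0+tg,g)$ with $t=w(s)$, and each pair in $c_2$ has that form with $t=\bar R(s')$. In both cases, $f_0$ and $g$ have rank at most $S$ and are determined by $(T,Z)$ and the other $2S-1$ numbers. Put $\Gamma=800H^2S^{8.5}/\sigma$. Lemma \ref{lem:pencil} and a union bound give
\[
\Pr(c_1>\Gamma u\mid T,Z,\bar R)\le1/u,\qquad\Pr(c_2>\Gamma u)\le1/u\qquad\text{for all }u>0 .
\]
Since $c_2$ is a function of $(T,Z,\bar R)$, for $\lambda\ge1$ we get
\begin{equation}\label{eq:tail}
\Pr(c_1c_2>\Gamma^2\lambda)\le\E\min\Big\{1,\frac{c_2}{\Gamma\lambda}\Big\}\le\int_0^1\min\Big\{1,\frac1{\lambda u}\Big\}\,\mathrm du=\frac{1+\log\lambda}\lambda .
\end{equation}

The rest is deterministic. Assume that $c_1,c_2<\infty$, fix any $\theta'$ and $h\in[H]$, and put $\eta=d_{h-1}(\theta^*,\theta')$. If $h=1$, then $\cL_1(\theta')=\cF_1$ and \eqref{eq:kappa} is trivial. Otherwise, let $m\le h-2$.

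The function $\bar R^TG_mb$ is obtained from $W^{\theta^*}_{m+1}$ by applying the test $f\mapsto\sum_of(o,a_\circ)$ to the last letter. The same test applied to $W^{\theta'}_{m+1}$ gives an element of $\cL^0_m$. Hence $\dist(\bar R^TG_mw,\cL^0_m)\le\|w\|_1\eta\le S\eta$. Lemma \ref{lem:tangent} with $k=0$, and then with $k=1$, gives
\begin{align*}
\dist(\bar R^TG_m\mathbf e_s,\cL^1_m)&\le8HS^6c_1\eta,\\
\dist(\mathbf e_{s'}^TG_m\mathbf e_s,\cL^3_m)&\le64H^4S^{15}(OA)^2c_1c_2\,\eta=:\epsilon .
\end{align*}
By Lemma \ref{lem:square}, every entry of $G_{h-1}$ is within $2HS^2\epsilon^2$ of $\cL^7_{h-1}$. By \eqref{eq:W},
\[
W_h^{\theta^*}=\sum_{s,s'}b(s)\,(\mathbf e_{s'}^TG_{h-1}\mathbf e_s)\otimes\psi_{s'},\qquad\psi_{s'}(o,a)=R(s',o,a)Z(o|s'),\qquad\|\psi_{s'}\|\le1 .
\]
So $\dist(W_h^{\theta^*},\cL_h(\theta'))\le2HS^3\epsilon^2$. We conclude that
\[
\kappa(\theta^*)\le\max\big\{1,\ 2^{13}H^9S^{33}(OA)^4(c_1c_2)^2\big\}.
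\]
The theorem follows from \eqref{eq:tail}, with $\kappa_\star=2^{13}H^9S^{33}(OA)^4\Gamma^4$. \qed

\section{Proof of Regret Upper Bounds}\label{app:regret}

If $HN\ge K$, the regret is at most $H^2N$ and Theorem \ref{thm:regret} holds. We therefore assume $HN<K$.

\subsection{Posterior Samples Fit the Past}

The following is the argument of \citet[Appendix C]{tang23}, adapted to include reward feedback.

\begin{lemma}\label{lem:fit}
There is $\beta=\tO(S^2A+SOA)$, with $\beta\ge8$, for which the following event $\mathcal E$ has probability at least $1-1/K$. Every sample $\theta$ that the algorithm draws in any episode $k$ satisfies
\[
\sum_{j\le k}\|\Pr_\theta^{\pi^j}-\Pr_{\theta^*}^{\pi^j}\|_1^2\le\beta/4 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/(3HK)$. In each probability vector of a POMDP $\theta$, including the Bernoulli reward laws, round the entries up to multiples of $\epsilon/l$, where $l$ is the length of the vector, and renormalize. This defines $\iota(\theta)$ in a finite set $\bar\Theta$ with $\log|\bar\Theta|=\tO(S^2A+SOA)$. No entry shrinks by a factor of more than $1+\epsilon$, and the probability of a path is a product of $3H$ entries. So $\Pr^\pi_{\iota(\theta)}\ge e^{-1/K}\Pr_\theta^\pi$ pointwise, and the two laws are within $1/K$ in total variation.

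Fix a sample $\theta$ of episode $k$. Let $\ell$ be the log-likelihood of the first $k-1$ episodes, and put $x=\log(4K^2|\bar\Theta|)$. Write $t_j(\vartheta)=\|\Pr_\vartheta^{\pi^j}-\Pr_{\theta^*}^{\pi^j}\|_{\mathrm{TV}}$. Any two distributions satisfy $\sum\sqrt{pq}\le\exp(-\|p-q\|^2_{\mathrm{TV}}/2)$. Conditioning one episode at a time, we get, for each $\bar\theta\in\bar\Theta$,
\[
\E\,e^{\ell(\bar\theta)-\ell(\theta^*)}\le1,\qquad
\E\exp\Big(\tfrac12\big(\ell(\bar\theta)-\ell(\theta^*)\big)+\tfrac12\sum_{j<k}t_j(\bar\theta)^2\Big)\le1 .
\]
The first inequality also holds with $\theta$ in place of $\theta^*$, because $(\theta,\cD_k)$ and $(\theta^*,\cD_k)$ have the same law. By Markov's inequality, with probability at least $1-1/(2K^2)$, all $\bar\theta\in\bar\Theta$ satisfy
\[
\ell(\bar\theta)\le\ell(\theta)+x,\qquad\sum_{j<k}t_j(\bar\theta)^2\le2x+\ell(\theta^*)-\ell(\bar\theta).
\]
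On this event,
\[
\ell(\theta^*)\le\ell(\iota(\theta^*))+1\le\ell(\theta)+x+1\le\ell(\iota(\theta))+x+2 .
\]
So $\sum_{j<k}t_j(\iota(\theta))^2\le3x+2$, and hence $\sum_{j\le k}t_j(\theta)^2\le3x+6$. Take $\beta=48(x+2)$ and a union bound over at most $2K$ samples.
\end{proof}

Let $f=W_h^\theta-W_h^\vartheta$, where each of $\theta,\vartheta$ is either $\theta^*$ or a sample of episode $k$. If $\alpha_j$ is any test with policy $\pi^j$, then $|\alpha_j(f)|\le\|\Pr_\theta^{\pi^j}-\Pr_\vartheta^{\pi^j}\|_1$. Therefore, on $\mathcal E$,
\begin{equation}\label{eq:fit}
\sum_{j\le k}\alpha_j(f)^2\le\beta .
\end{equation}

\subsection{The Duels}

Fix $\bar\kappa\ge1$, and put $\delta_0=\Pr(\kappa(\theta^*)>\bar\kappa)$ and $M=34H^2\Lambda^2\beta$. The analysis uses some extra posterior samples. They are drawn with independent randomness, so conditioning on them does not change any posterior. Let $\theta'$ be such a sample from $\nu^{HN+1}$.

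\begin{lemma}\label{lem:duel}
For $0<\eta\le1/(8\Lambda\bar\kappa)$,
\[
\Pr\big(\kappa(\theta^*)>\bar\kappa\ \text{ or }\ d_H(\theta^*,\theta')>2\eta\big)\le6\delta_0+\frac M{N\eta^2}.
\]
\end{lemma}

\begin{proof}
We construct random sets $\cC_0\supset\cC_1\supset\dots\supset\cC_H$, starting from $\cC_0=\{\theta:\kappa(\theta)\le\bar\kappa\}$. The set $\cC_h$ will be determined by the end of round $h$ and will have $d_h$-diameter at most $2\eta$. Write $\delta_h=\Pr(\theta^*\notin\cC_h)$.

Suppose that $\cC=\cC_{h-1}$ has been constructed. For an episode $k$ of round $h$, let $f_k=W_h^{\tilde\theta^k}-W_h^{\hat\theta^k}$. Call $k$ \emph{open} if both samples lie in $\cC$ and $\|f_k\|>\eta$. If there is an open episode, fix any $\vartheta\in\cC$. By \eqref{eq:kappa}, every open episode satisfies
\[
\dist\big(f_k,\cL_h(\vartheta)\big)\le2\bar\kappa(2\eta)^2\le\eta/\Lambda .
\]
Let $\alpha_k$ be the test with policy $\pi^k$ and the signs of $f_k$. By the choice of $\pi^k$, we have $\alpha_k(f_k)=\|f_k\|$. By \eqref{eq:fit} and Lemma \ref{lem:index}, at most $2\Lambda^2\beta/\eta^2$ episodes are open on $\mathcal E$. Hence there is a deterministic $k$ in round $h$ with
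\[
\Pr(k\text{ is open})\le\frac{2\Lambda^2\beta}{N\eta^2}+\frac1K\le\epsilon:=\frac{3\Lambda^2\beta}{N\eta^2}.
\]

Condition on $\cD_k$ and $\cC$. Let $p=\nu^k(\cC)$, and let $q\le p^2$ be the conditional probability that $k$ is open. If $p=0$, set $\cC_h=\emptyset$, which loses no posterior mass. Otherwise, draw an extra sample $\zeta\sim\nu^k(\cdot\mid\cC)$ and set
\[
\cC_h=\{\theta\in\cC:\|W_h^\theta-W_h^\zeta\|\le\eta\}.
\]
This set has $d_h$-diameter at most $2\eta$. The conditional probability that $\theta^*\in\cC\setminus\cC_h$ is $q/p$. If $p\le1/(H+1)$, this is at most $p\le(1-p)/H$. Otherwise it is at most $(H+1)q$. Taking expectations gives
\[
\delta_h\le(1+1/H)\,\delta_{h-1}+(H+1)\epsilon .
\]
It follows that $\delta_H\le e\delta_0+eH(H+1)\epsilon\le3\delta_0+M/(2N\eta^2)$.

Finally, $(\theta',\cC_H)$ has the same law as $(\theta^*,\cC_H)$. So both $\theta'$ and $\theta^*$ lie in $\cC_H$ with probability at least $1-2\delta_H$.
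\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

\textbf{Step 1: The linear model is accurate on average.}
Define
\[
\xi(\theta)=\max_{h\in[H]}\dist\big(W_h^\theta,\cL_h(\theta')\big)\le1,\qquad t_0=\frac1{16\Lambda^2\bar\kappa}.
\]
For $t>0$, apply \eqref{eq:kappa} and Lemma \ref{lem:duel} with $4\bar\kappa\eta^2=\min\{t,t_0\}$. This gives
\[
\Pr\big(\xi(\theta^*)>t\big)\le6\delta_0+\frac{4\bar\kappa M}N\Big(\frac1t+\frac1{t_0}\Big).
\]
Integrating over $t\in[1/N,1]$, we obtain
\begin{equation}\label{eq:xi}
\E\,\xi(\theta^*)\le\frac1N+6\delta_0+\frac{4\bar\kappa M}N\big(\log N+16\Lambda^2\bar\kappa\big)=6\delta_0+\tO\Big(\frac{H^2D^2\beta\bar\kappa^2}N\Big).
\end{equation}

\textbf{Step 2: Posterior sampling in the linear model.}
Let $k>HN$. The pairs $(\tilde\theta^k,\theta')$ and $(\theta^*,\theta')$ have the same law. So $\xi_k:=\xi(\tilde\theta^k)+\xi(\theta^*)$ has mean $2\E\xi(\theta^*)$, and
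\[
\E\big[V^*_{\theta^*}-V^{\pi^k}_{\theta^*}\big]=\E\big[V^{\pi^k}_{\tilde\theta^k}-V^{\pi^k}_{\theta^*}\big]=\sum_{h=1}^H\E\,\alpha_{k,h}(f_{k,h}),
\]
where $f_{k,h}=W_h^{\tilde\theta^k}-W_h^{\theta^*}$ and $\alpha_{k,h}(f)=\sum_x\pi^k(x)f(x)$.

Fix $h$ and work on $\mathcal E$. For each $\eta>0$, apply \eqref{eq:fit} and Lemma \ref{lem:index}, with $\cL=\cL_h(\theta')$, to the episodes that satisfy $\Lambda\xi_k\le\eta<\alpha_{k,h}(f_{k,h})$. There are at most $\min\{K,2\Lambda^2\beta/\eta^2\}$ of them. Integrating this count over $\eta$ gives
\[
\sum_{k>HN}\big(\alpha_{k,h}(f_{k,h})-\Lambda\xi_k\big)_+\le\int_0^\infty\min\Big\{K,\frac{2\Lambda^2\beta}{\eta^2}\Big\}\,\mathrm d\eta\le3\Lambda\sqrt{\beta K}.
\]
Each $\alpha_{k,h}(f_{k,h})$ is at most one, so the complement of $\mathcal E$ contributes at most $H$ in total. The duels contribute at most $H^2N$. The Bayesian regret is therefore at most
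\[
H^2N+H+3H\Lambda\sqrt{\beta K}+2H\Lambda K\,\E\,\xi(\theta^*).
\]
Substituting \eqref{eq:xi} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\bar\kappa=16\kappa_\star/\delta^4$. By Theorem \ref{thm:cond} with $\lambda=4/\delta^2$, we have $\kappa(\theta)\le\bar\kappa$ with probability at least $1-\delta$. This event does not involve $K$. Let $\bar B=\tO(H^3D^{5/2}\beta\bar\kappa^2\sqrt K)$ be the last bound in Theorem \ref{thm:regret}. It suffices to find one algorithm with regret at most $\bar B$ on every $\theta$ with $\kappa(\theta)\le\bar\kappa$.

The set $\Phi$ of deterministic algorithms for $K$ episodes is finite, and every algorithm is equivalent to a mixture of them. Let $\mathcal K\subset\mathbb R^\Phi$ be the convex hull of the vectors $(\Reg_\theta(\phi,K))_{\phi\in\Phi}$ with $\kappa(\theta)\le\bar\kappa$. Each point of $\mathcal K$ is the vector of Bayesian regrets under a finitely supported prior. By Theorem \ref{thm:regret}, it has a coordinate that is at most $\bar B$.

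Thus $\mathcal K$ is disjoint from the open convex set $(\bar B,\infty)^\Phi$. A separating hyperplane gives a probability vector $q$ on $\Phi$ with $q^Tv\le\bar B$ for all $v\in\mathcal K$. The algorithm that draws $\phi\sim q$ and runs it has the required regret. \qed

\section{Learning Multi-Agent POMDPs}\label{app:multi}

Consider the multi-agent setting of \citet[Appendix E]{tang23}, with the stationary kernels and common reward feedback of Section \ref{sec:prelim}. Here $A$ and $O$ count joint actions and joint observations. Within an episode, each agent acts on its own observations and actions. Between episodes, the agents pool their data and use common randomness. Restrict every maximum over policies, including those in the norm and in Algorithm \ref{alg}, to joint decentralized policies.

\begin{proposition}
Theorems \ref{thm:main}, \ref{thm:cond} and \ref{thm:regret} and Corollary \ref{cor} hold in this setting, with regret measured against the best decentralized policy.
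\end{proposition}

\begin{proof}
The proofs use three properties of the policy class. It contains all fixed action sequences, which makes $\|\cdot\|$ a norm and supplies the test with action $a_\circ$. It is closed under continuation after a fixed prefix, and it is closed under concatenation. These two closure properties give Quick Fact 1. Decentralized policies have all three properties, because each operation can be carried out separately by every agent.
\end{proof}

\end{document}
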